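\documentclass{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}

\title{Fourth-Order Agreement of Intrinsic and Extrinsic Active Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Active subspaces over an embedded Riemannian manifold can be built intrinsically, from parallel-transported gradients, or extrinsically, from projected gradients. On a geodesic ball of radius $R$, Grey proved that the eigenvalues of the two constructions agree to $\Oh(R^2)$ and the dominant eigenspaces to $\Oh(R^2/\eta)$, where $\eta$ is the spectral gap. We show that, for a $C^3$ response and symmetric sampling, the whole second-order discrepancy is a congruence that does not depend on the response. Consequently all eigenvalues after the first agree to $\Oh(R^4)$, and all dominant eigenspaces of dimension at least two agree to $\Oh(R^4/\eta)$. Normalizing by the mean tangent projector, which requires no parallel transport, gives the same rates for the leading eigenpair. The constants are explicit and free of the dimension. For gradients of H\"older regularity $s\in[0,2]$ the order is $R^{2+s}$, and on every embedding that is curved at the center no processing of the extrinsic matrix does better. On the $n$-sphere with isotropic sampling the error improves to $R^4/n$, which is also optimal.
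\end{abstract}

\maketitle

\section{Introduction}
Active subspaces order the input directions of a scalar response by their mean-squared directional derivatives. Over a curved domain the gradients lie in different tangent spaces and must be moved to a common one before averaging. Parallel transport does this isometrically, orthogonal projection does it cheaply, and we determine how much the choice matters. We recall the known comparison (section~\ref{sec:barrier}), raise its order from two to four and prove the new order optimal (section~\ref{sec:view}), and then treat hyperspheres, where the agreement also improves with dimension (section~\ref{sec:sphere}). All proofs are given in Appendix~\ref{app:proofs}.

\subsection{Second-order agreement}
\label{sec:barrier}
Let $G_0$ be the second moment of the transported gradients of $f$, and $K_0$ that of the projected gradients, on the tangent space at the center of a geodesic ball of radius $R$. The main result of Grey \cite[Prop.~3]{grey} gives
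\begin{equation}\label{eq:grey}
\Vert K_0-G_0\Vert\le C R^2\sup\Vert\nabla_{\M}f\Vert^2,
\end{equation}
with $C=1+R^2/4$ on the unit sphere and an unspecified geometric constant otherwise. Eigenvalues therefore agree to $\Oh(R^2)$, and dominant $r$-dimensional eigenspaces to $\Oh(R^2/\eta)$.

The gradient of a fixed smooth response varies by only $\Oh(R)$ over the ball, so every eigenvalue of $G_0$ after the first is itself $\Oh(R^2)$. The error allowed by \eqref{eq:grey} is as large as these eigenvalues, and for $r\ge2$ the ratio $R^2/\eta$ does not tend to zero. As the ball shrinks, \eqref{eq:grey} thus certifies only the leading eigenpair. Comparing the remaining directions requires a higher order.

\subsection{Related work}
Euclidean active subspaces are developed in \cite{constantine}, and the ambient gradient outer product over a manifold in \cite{mukherjee,wu}. The intrinsic matrix, the comparison problem, and the closed form relating projection to transport on spheres are taken from \cite{grey}. We know of no earlier improvement of \eqref{eq:grey}.

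A second line of work compares nearby tangent spaces. Bounds on their angle in terms of the reach appear in \cite{blw,hielscher}, and our use of parallel tangent and normal frames follows \cite{hielscher}. Those bounds are of first order in the distance, whereas we need the second-order tangential effect. Singer and Wu \cite{singer} expand tangent frames in normal coordinates and approximate parallel transport by orthogonally aligning pairs of tangent spaces; see \cite{zhang} for a recent analysis of iterated alignment. Such methods act on each gradient before averaging. Here the average is already formed, and only the resulting matrix may be modified.

Several of our tools are classical. That a congruence perturbs a spectrum in a relative sense is the basis of relative perturbation theory \cite{eisenstat,li}, and our eigenspace estimate adapts the Sylvester-equation argument of \cite{li}. Normalizing by a Gram matrix is the Rayleigh--Ritz procedure; a generalized eigenproblem, there involving the input covariance, also arises in Euclidean dimension reduction \cite{zahm}. The lower bounds use the two-point principle of optimal recovery \cite{micchelli}.

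\subsection{Contributions}
Our results are the following:
\begin{itemize}
\item the \textit{sharp constant} in \eqref{eq:grey} for arbitrary embeddings, with stronger spectral bounds that need no additional smoothness (Thm.~\ref{thm:rough});
\item our main result, \textit{fourth-order agreement}: $K_0=DG_0D+\Oh(R^4)$ with $D$ independent of the response, its consequences for eigenvalues and eigenspaces, and a version for every sampling measure and every H\"older exponent (Thm.~\ref{thm:main});
\item \textit{matching lower bounds} on every embedding that is curved at the center (Thm.~\ref{thm:lower});
\item on \textit{hyperspheres}, the rate $R^4/n$ at every admissible radius (Thm.~\ref{thm:sphere}), and examples showing that the dependence on the gap and on the skewness of the measure cannot be removed (Prop.~\ref{prop:examples}).
\end{itemize}

\subsection{Active subspaces over a manifold}
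Let $\iota:\M\hookrightarrow\R^m$ be a smooth isometric embedding of a Riemannian $n$-manifold, and let $R$ be less than the injectivity radius at $p_0\in\M$. Identify $T_{p_0}\M$ with $\R^n$ by an orthonormal basis $e_1,\dots,e_n$, and write $p=\exp_{p_0}(x)$. Expectation $\E$ is taken against a Borel probability measure $\mu$ on the ball $|x|\le R$, and the response $f$ is $C^1$ near this ball. With $\mathcal{P}_p:T_p\M\to T_{p_0}\M$ denoting radial parallel transport, put
\[
v(x)=\mathcal{P}_p[\nabla_{\M}f(p)]\in\R^n,\qquad F(x)=d\iota\circ\mathcal{P}_p^{-1}\in\R^{m\times n},\qquad E_0=F(0),\qquad A(x)=E_0^\top F(x).
\]
The ambient gradient is $Fv$, and $\pi_p=FF^\top$ is the projector onto the tangent space at $p$. The intrinsic, ambient, and central extrinsic matrices of \cite{grey} are
\begin{equation}\label{eq:matrices}
G_0=\E[vv^\top],\qquad C_\iota=\E[Fvv^\top F^\top],\qquad K_0=E_0^\top C_\iota E_0=\E[Avv^\top A^\top].
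\end{equation}

We write $\Vert\cdot\Vert$ for operator norms and order eigenvalues decreasingly. We abbreviate $\lambda_i=\lambda_i(G_0)$ and $\eta=\lambda_r-\lambda_{r+1}$, and statements about eigenspaces assume $1\le r<n$ and $\eta>0$. For symmetric $X$ and $Y$, $\dist_r(X,Y)$ is the sine of the largest principal angle between the spans of their $r$ leading eigenvectors, with ties broken arbitrarily.

\subsection{Problem statement}
The limitation described in section~\ref{sec:barrier} leads to the following question.
\begin{problem}
To what order in $R$ does $K_0$ determine $G_0$ and its eigenpairs, and how can that order be attained without parallel transport?
\end{problem}

\section{A fourth-order view}
\label{sec:view}

\subsection{Projection \& transport}
By \eqref{eq:matrices}, the two perspectives differ only through $A$. Let $\II$ be the second fundamental form of $\iota$. Taking suprema over the ball, set
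\[
\kappa=\sup\Vert\II\Vert,\qquad \bk=\max_{j=0,1,2}\sup\Vert\nabla^j\II\Vert.
\]
The unit sphere has $\kappa=\bk=1$, and $\bk\le1$ can always be arranged by a choice of the unit of length. Define the symmetric matrix $Q_x$ by $w^\top Q_xw'=\langle\II_{p_0}(x,w),\II_{p_0}(x,w')\rangle$.

\begin{lemma}[Projection and transport on any embedding]\label{lem:A}
For $|x|\le R$ we have $\Vert A(x)\Vert\le1$ and
\begin{equation}\label{eq:cos}
\Vert A(x)-I\Vert\le1-\cos\min\{\kappa|x|,\pi\}.
\end{equation}
If $\bk\le1$, there is a matrix $A_3(x)$ of homogeneous cubic polynomials such that
\begin{equation}\label{eq:expansion}
\Vert A_3(x)\Vert\le\tfrac12\bk^2|x|^3,\qquad \Vert A(x)-I+\tfrac12Q_x-A_3(x)\Vert\le\tfrac13\bk^2|x|^4.
\end{equation}
\end{lemma}

\subsection{Rough responses}
The first half of the lemma already sharpens \eqref{eq:grey} under the original hypotheses.

\begin{theorem}[Sharp second-order agreement]\label{thm:rough}
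Let $\epsilon=(1-\cos\min\{\kappa R,\pi\})\sqrt{\tr G_0}$. For every $C^1$ response and every $\mu$,
\begin{align}
\Vert K_0-G_0\Vert&\le\E\big[\sin^2(\min\{\kappa|x|,\pi/2\})\,|v|^2\big],\label{eq:rough1}\\
\sum_{i=1}^n\Big(\sqrt{\lambda_i(K_0)}-\sqrt{\lambda_i}\Big)^2&\le\epsilon^2,\label{eq:rough2}\\
\dist_r(K_0,G_0)&\le\frac{2\epsilon}{\sqrt{\lambda_r}-\sqrt{\lambda_{r+1}}}.\label{eq:rough3}
\end{align}
Equality is attained in \eqref{eq:rough1} and \eqref{eq:rough2} on the unit sphere, for every $n$ and every $R<\pi/2$.
\end{theorem}

In particular \eqref{eq:grey} holds with $C=\kappa^2$. When $\lambda_{r+1}\le\lambda_r/2$, the eigenspace error is $\Oh(R^2/\sqrt{\eta})$ in place of $\Oh(R^2/\eta)$.

\subsection{Regularity \& skewness}
Higher orders depend on one property of the response and one of the measure.

\begin{definition}[Regularity]\label{def:reg}
For $s\in[0,2]$ and $L>0$, write $f\in\mathcal{F}_s(L)$ if there is a matrix $H$ with $\Vert H\Vert\le L$ such that
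\[
|v(x)|\le L\quad\text{and}\quad|v(x)-v(0)-Hx|\le L|x|^s\qquad\text{for all }|x|\le R.
\]
\end{definition}

Every $C^1$ response lies in $\mathcal{F}_0(2\sup|v|)$. If the first three covariant derivatives of $f$ are bounded by $L$, Taylor's theorem along radial geodesics gives $f\in\mathcal{F}_2(L)$, with $H$ the Hessian at $p_0$.

\begin{definition}[Skewness]\label{def:skew}
Let $\beta_k$ be the supremum of $|\E P(x)|$ over real homogeneous polynomials $P$ of degree $k$ with $|P(x)|\le|x|^k$. The skewness of $\mu$ is $\beta=R^2\beta_1+\beta_3$.
\end{definition}

Always $\beta\le2R^3$. If $x$ and $-x$ have the same law then $\beta=0$. This covers the uniform and radial bump densities, as well as the empirical measure of an antithetic sample $\{\pm x_i\}$. If $\mu$ is the normalized restriction of a fixed Lipschitz density $\rho$ with $\rho(0)>0$, such as the Riemannian volume, then $\beta=\Oh(R^4)$, because $\int P\rho=\int P\cdot(\rho-\rho(0))$ for odd $P$.

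\subsection{The normalized extrinsic perspective}
The form $w^\top K_0w$ is the mean-squared derivative of $f$ along the projected field $p\mapsto\pi_pE_0w$, whose length decays away from the center \cite{grey}. We divide by the mean-squared length of that field.

\begin{definition}[Normalized extrinsic matrix]
Let
\[
M_0=E_0^\top\,\E[\pi_p]\,E_0=\E[AA^\top],\qquad D=M_0^{1/2},
\]
and, when $D$ is invertible, $\widetilde K_0=D^{-1}K_0D^{-1}$.
\end{definition}

The matrix $M_0$ uses only the tangent projectors at the sampled points, and one computation of it serves every response.

\begin{theorem}[Fourth-order agreement]\label{thm:main}
Suppose $\bk\le1$, $R\le1$, and $f\in\mathcal{F}_s(L)$. Put
\[
\delta=20\,\bk^2L^2\,(R^{2+s}+\beta).
\]
Then $(1-\bk^2R^2/2)I\preceq D\preceq I$ and
\begin{equation}\label{eq:main}
\Vert K_0-DG_0D\Vert\le\delta.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] With normalization, for all $i$ and $r$,
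\[
|\lambda_i(\widetilde K_0)-\lambda_i|\le\Vert\widetilde K_0-G_0\Vert\le4\delta,\qquad\dist_r(\widetilde K_0,G_0)\le8\delta/\eta.
\]
\item[(ii)] Without normalization, for all $i$ and $r$,
\[
|\lambda_i(K_0)-\lambda_i|\le\bk^2R^2\lambda_i+\delta,\qquad\dist_r(K_0,G_0)\le\bk^2R^2+14\delta/\eta.
\]
\item[(iii)] Without normalization, for $i\ge2$ and $r\ge2$,
\[
|\lambda_i(K_0)-\lambda_i|\le2\delta,\qquad\dist_r(K_0,G_0)\le15\delta/\eta.
\]
\end{enumerate}
For a $C^3$ response and a measure with $\beta=\Oh(R^4)$, we have $\delta=\Oh(R^4)$.
\end{theorem}

\begin{remark}[What is gained]
Part (iii) concerns the same two matrices as \eqref{eq:grey} and doubles the order. In the regime $\eta\asymp R^2$ of section~\ref{sec:barrier}, where \eqref{eq:grey} gives no convergence, the eigenspaces converge at rate $R^2$. If nothing is assumed about $\mu$, a $C^2$ response still gives $\delta=\Oh(R^3)$.
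\end{remark}

\begin{remark}[Why the order doubles]
The factor $A$ fluctuates by $\Oh(R^2)$ and $vv^\top$ by $\Oh(R)$, so averaging them separately costs $\Oh(R^3)$. The leading fluctuation of $A$ is even in $x$ and that of $vv^\top$ is odd, so symmetric sampling removes the cubic term as well.
\end{remark}

\subsection{Optimality}
We now show that no other correction of $K_0$ has a higher order, even one that uses full knowledge of the embedding and the measure. With $\II$ evaluated at $p_0$, let
\[
\tau=\frac{2}{n(n+2)(n+4)}\Big(\sum_{i,j}|\II(e_i,e_j)|^2+\Big|\sum_i\II(e_i,e_i)\Big|^2\Big).
\]

\begin{theorem}[Lower bound on every curved embedding]\label{thm:lower}
Suppose $0<\Vert\II_{p_0}\Vert\le1$, let $s\in[0,2]$, and let $x$ be uniform on the ball $|x|\le R$. For all sufficiently small $R$ there are $f_+,f_-\in\mathcal{F}_s(5)$ such that $K_0(f_+)=K_0(f_-)$, while
\[
\Vert G_0(f_+)-G_0(f_-)\Vert\ge\tau R^{2+s},\qquad\tr G_0(f_+)-\tr G_0(f_-)\ge\tau R^{2+s}.
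\]
For $s=2$ these responses are cubic polynomials in $x$ whose coefficients stay bounded as $R\to0$.
\end{theorem}

A rule that sees the response only through $K_0$ returns the same answer for $f_+$ and $f_-$. For one of them, an estimate of $G_0$ therefore errs by at least $\tau R^{2+s}/2$. Likewise an estimate of the spectrum errs in some eigenvalue by at least $\tau R^{2+s}/(2n)$. Together with Thm.~\ref{thm:main}(i), this shows that \textit{the optimal worst-case error over $\mathcal{F}_s(5)$ has exact order $R^{2+s}$, and $\widetilde K_0$ attains it}. The second-order rate \eqref{eq:grey} is the endpoint $s=0$. By the last sentence of the theorem, further smoothness cannot raise the order beyond four.

\section{Activity over hyperspheres}
\label{sec:sphere}
Let $\M=S^n\subset\R^{n+1}$ be the unit sphere, with ambient coordinates $(\xi_0,\dots,\xi_n)$ and center $(1,0,\dots,0)$. For the preshape spaces that motivate \cite{grey}, $n$ grows with the number of landmarks, so the dependence on $n$ matters.

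\subsection{Isotropic sampling}
If the law of $x$ is rotation invariant then $M_0$ is a multiple of the identity. Normalization then leaves all eigenspaces unchanged, and the fourth-order rate also holds for the leading eigenvector of $K_0$. In addition, the error decreases with dimension.

\begin{theorem}[Agreement in high dimension]\label{thm:sphere}
Let $n\ge2$ and $R<\pi$, and let the law of $x$ be rotation invariant. Then $M_0=\alpha I$ with $\alpha=1-\frac1n\E\sin^2|x|$.
\begin{enumerate}
\item[(i)] If $|v|\le L$, then $\Vert K_0-G_0\Vert\le L^2R^2/\sqrt n$.
\item[(ii)] If in addition $v$ is $C^2$, with $|\partial_wv|\le L$ and $|\partial_w\partial_{w'}v|\le L$ on the ball for all unit $w,w'$, then for every $r$
\[
\Vert K_0-\alpha G_0\Vert\le\frac{9L^2R^4}{n},\qquad\dist_r(K_0,G_0)\le\frac{36L^2R^4}{n\,\eta}.
\]
\end{enumerate}
The order $R^4/n$ is optimal. For uniform $x$, each $n\ge2$, and all sufficiently small $R$, two responses satisfying (ii) with $L=8$ have the same $K_0$ and have intrinsic matrices at distance at least $R^4/(2n)$.
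\end{theorem}

For fixed $L$ the two matrices thus converge as $n\to\infty$ at a \textit{fixed} radius, for instance over a whole hemisphere. If $f$ is the restriction of an ambient function whose first three derivatives have operator norm at most one, then $L$ is an absolute constant (Appendix~\ref{app:sphere}).

\subsection{Responses with the same ambient matrix}
The following examples show that the gap and the skewness must both enter Thm.~\ref{thm:main}, even if all of $C_\iota$ is available.

\begin{proposition}\label{prop:examples}
Let $n\ge3$. There are $c,c',R_0>0$, depending only on $n$, such that the following hold for $R\le R_0$.
\begin{enumerate}
\item[(i)] Let $x$ be uniform on the ball and $c'R\le b\le1$. The responses
\[
f_\pm=\xi_1/\xi_0+\tfrac b2x_2^2\pm x_1x_2x_3
\]
have the same $C_\iota$ and the same gap $\eta=\lambda_2-\lambda_3\asymp b^2R^2$, and $\dist_2(G_0(f_+),G_0(f_-))\ge cR^4/\eta$.
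\item[(ii)] Let $x$ have density proportional to $1+(x_1x_2^2-x_1^3/3)/R^3$ on the ball. Then $\E x=0$, the responses $f_\pm=\xi_1/\xi_0\pm x_2x_3$ have the same $C_\iota$, and $\Vert G_0(f_+)-G_0(f_-)\Vert\ge cR^3$.
\end{enumerate}
\end{proposition}

By (i), the rate $R^4/\eta$ is optimal for gaps of every order from $R^4$ to $R^2$. By (ii), centering at the mean is not enough for fourth order, and third order is the best possible for a general centered measure.

\section{Conclusions}
For smooth responses under symmetric sampling, the second-order difference between intrinsic and extrinsic active subspaces is a congruence determined by the embedding and the measure. The mean tangent projector identifies this congruence, and removing it leaves an error of order $R^4$. Even without the correction, the trailing eigenvalues and the dominant eigenspaces of dimension at least two agree at that order, the latter relative to the gap.

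The lower bounds concern rules that see only an averaged matrix: $K_0$ on general embeddings, and $C_\iota$ on spheres. They do not restrict methods that realign each gradient separately.

\textit{Outlook.} In high codimension the normal blocks of $C_\iota$ record further moments of the gradient. We leave open for which embeddings these blocks allow an order above four.

\appendix

\section{Matrix-perturbation background}
\label{app:matrix}
We use the following standard results \cite{horn,stewart}.
\begin{itemize}
\item \textit{Weyl; Davis--Kahan.} For symmetric $X,Y$, we have $|\lambda_i(X)-\lambda_i(Y)|\le\Vert X-Y\Vert$ and
\[
\dist_r(X,Y)\le\frac{2\Vert X-Y\Vert}{\lambda_r(Y)-\lambda_{r+1}(Y)}.
\]
\item \textit{Mirsky; Wedin.} For rectangular $X,Y$ with singular values $\sigma_i$, we have $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\Vert X-Y\Vert_F^2$ and
\[
\dist_r(X^\top X,Y^\top Y)\le\frac{2\Vert X-Y\Vert}{\sigma_r(Y)-\sigma_{r+1}(Y)}.
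\]
\item \textit{Ostrowski.} If $Y\succeq0$ and $cI\preceq D\preceq I$ with $c>0$, then $c^2\lambda_i(Y)\le\lambda_i(DYD)\le\lambda_i(Y)$.
\end{itemize}
Both angle bounds follow from the usual form $\Vert X-Y\Vert/(\text{gap}-\Vert X-Y\Vert)$ when the perturbation is at most half the gap, and are trivial otherwise.

We also use two elementary facts. First, positive semidefinite $X,Y$ satisfy $\Vert X-Y\Vert\le\max\{\Vert X\Vert,\Vert Y\Vert\}$. Second, for symmetric $P,P'$ and any $X$ of compatible size,
\begin{equation}\label{eq:sylvester}
\Vert XP-P'X\Vert\ge\big(\lambda_{\min}(P)-\lambda_{\max}(P')\big)\Vert X\Vert.
\end{equation}
To see this, add the same multiple of the identity to $P$ and $P'$ so that both are positive definite, and apply the triangle inequality.

\section{Normal-coordinate and hypersphere identities}
\label{app:sphere}
If $\varphi$ is a response written in normal coordinates, with Euclidean gradient $\nabla\varphi$, its transported gradient is
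\begin{equation}\label{eq:J}
v_\varphi=J\nabla\varphi,\qquad J(x)=\big(\mathcal{P}_p\circ d(\exp_{p_0})_x\big)^{-\top}=I+\tfrac16\mathcal{R}_x+\Oh(|x|^3).
\end{equation}
This is the standard expansion of Jacobi fields, and $\mathcal{R}_x$ is the symmetric Jacobi operator at $p_0$ \cite{docarmo}. The Gauss equation gives $w^\top\mathcal{R}_xw=\langle\II(x,x),\II(w,w)\rangle-|\II(x,w)|^2$. Hence, if $\Vert\II_{p_0}\Vert\le1$, then $\Vert J(x)-I\Vert\le|x|^2/2$ for small $x$.

On $S^n$ write $x=du$ with $d=|x|$, so that $\iota(p)=(\cos d,\sin d\,u)$. Transport along this geodesic carries $(0,u)$ to $(-\sin d,\cos d\,u)$ and fixes tangent vectors orthogonal to $u$. Therefore, as in \cite[Lemma~2]{grey},
\begin{equation}\label{eq:sphereA}
A(x)=I-(1-\cos d)\,uu^\top,\qquad F(x)=\begin{pmatrix}-\sin d\;u^\top\\ A(x)\end{pmatrix}.
\end{equation}
Here $\mathcal{R}_x=|x|^2I-xx^\top$. Both $F(x)$ and $\iota(p)$ are built from $x$, $xx^\top$, and fixed smooth functions of $|x|^2$. Their first two derivatives on $|x|\le\pi$ are thus bounded independently of $n$. For an ambient function with gradient $\overline\nabla f$ we have $v=F^\top\overline\nabla f(\iota(p))$, which justifies the comment after Thm.~\ref{thm:sphere}.

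\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
\textit{Step 1 (frame equations).} Fix a unit vector $u$ and let $\gamma(t)=\exp_{p_0}(tu)$. Write $F(t)=F(tu)$ and $A(t)=A(tu)$. Let $N(t)$ be an orthonormal normal frame along $\gamma$, parallel for the normal connection, and let $B(t)$ be the matrix of $\II(\dot\gamma,\cdot)$ in these frames. The Gauss and Weingarten formulas read $F'=NB$ and $N'=-FB^\top$. With $Y=E_0^\top N$,
\begin{equation}\label{eq:ode}
A'=YB,\qquad Y'=-AB^\top,\qquad A(0)=I,\qquad Y(0)=0.
\end{equation}
Since $FF^\top+NN^\top=I$, we have $AA^\top+YY^\top=I$, and so $\Vert A\Vert\le1$.

\textit{Step 2 (cosine bound).} For a unit vector $w$ put $y=A^\top w$ and $\varrho=|y-w|\in[0,2]$. The triangle inequality gives $|y|\ge|1-\varrho|$, so
\[
|y'|=|B^\top Y^\top w|\le\kappa\sqrt{1-|y|^2}\le\kappa\sqrt{1-(1-\varrho)^2}.
\]
The function $\psi=\arccos(1-\varrho)\in[0,\pi]$ is continuous, vanishes at $t=0$, and satisfies $|\psi'|\le\kappa$ wherever $0<\psi<\pi$. Hence $\psi(t)\le\min\{\kappa t,\pi\}$. Taking the supremum over $w$ gives \eqref{eq:cos}.

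\textit{Step 3 (expansion).} Integrating \eqref{eq:ode} twice,
\[
A(t)=I-\int_0^t\!\!\int_0^{t_2}A(t_1)B(t_1)^\top B(t_2)\,dt_1\,dt_2.
\]
Both frames and $\dot\gamma$ are parallel, so $B^{(j)}$ is the matrix of $(\nabla_{\dot\gamma}^j\II)(\dot\gamma,\cdot)$ and has norm at most $\bk$ for $j\le2$. By Step 2, replacing $A(t_1)$ by $I$ changes the integrand by at most $\bk^4t_1^2/2\le\bk^2t_1^2/2$. With $B_0=B(0)$ and $B_1=B'(0)$, Taylor's theorem gives
\[
\Vert B(t_1)^\top B(t_2)-B_0^\top B_0-t_1B_1^\top B_0-t_2B_0^\top B_1\Vert\le\tfrac12\bk^2(t_1+t_2)^2.
\]
The two errors integrate to at most $(\frac1{24}+\frac7{24})\bk^2t^4=\frac13\bk^2t^4$. For $x=tu$, the retained terms contribute $-\frac12t^2B_0^\top B_0=-\frac12Q_x$ and
\[
A_3(x)=-t^3\big(\tfrac16B_1^\top B_0+\tfrac13B_0^\top B_1\big),
\]
which has norm at most $\frac12\bk^2t^3$. The entries of $t^3B_1^\top B_0$ are $\langle(\nabla_x\II)(x,e_i),\II(x,e_j)\rangle$, so $A_3$ is a homogeneous cubic in $x$.
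\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rough}]
\textit{Step 1 (matrix bound).} Let $\theta=\min\{\kappa|x|,\pi/2\}$. For unit vectors $w,y$, the numbers $|w^\top y|$ and $|w^\top Ay|$ lie in $[0,1]$. They differ by at most $1-\cos\theta$, by \eqref{eq:cos} if $\theta<\pi/2$ and trivially otherwise. Their squares therefore differ by at most $1-\cos^2\theta$. By homogeneity,
\[
|(w^\top Av)^2-(w^\top v)^2|\le\sin^2\theta\,|v|^2,
\]
and integration gives \eqref{eq:rough1}.

\textit{Step 2 (singular values).} Define $T_1,T_2:\R^n\to L^2(\mu)$ by $T_1w=w^\top v$ and $T_2w=w^\top Av$. Their ranges lie in a common finite-dimensional space. We have $T_1^*T_1=G_0$, $T_2^*T_2=K_0$, and
\[
\Vert T_2-T_1\Vert_F^2=\E|(A-I)v|^2\le\epsilon^2.
\]
The theorems of Mirsky and Wedin give \eqref{eq:rough2} and \eqref{eq:rough3}.

\textit{Step 3 (equality).} On $S^n$ take $f=x_1$ and put mass $1/2$ at each of $x=\pm Re_1$. There $v=e_1$ and $Av=\cos R\,e_1$. Thus $G_0=e_1e_1^\top$ and $K_0=\cos^2R\,G_0$, which gives equality in \eqref{eq:rough1} and \eqref{eq:rough2}. Measures of full support come arbitrarily close, by continuity.
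\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Put $k=\bk^2\le1$, $z=kR^2/2\le1/2$, and $Z=A-I$. By \eqref{eq:cos}, $\Vert Z\Vert\le z$. Hence $(1-z)^2I\preceq AA^\top\preceq I$, and so $(1-z)I\preceq D\preceq I$. It follows that
\begin{equation}\label{eq:D}
\Vert D-I\Vert\le z,\qquad\Vert D^{-1}\Vert\le2,\qquad\Vert D^{-1}-I\Vert\le2z.
\end{equation}
If $P$ is a matrix of homogeneous polynomials of degree $j$ with $\Vert P(x)\Vert\le c|x|^j$, then $\Vert\E P\Vert\le c\beta_j$. This follows by applying Def.~\ref{def:skew} to $w^\top Pw'$ for unit $w,w'$.

\textit{Step 1 ($D$ is nearly the mean of $A$).} Let $S=-\frac12\E Q_x$, a symmetric matrix with $\Vert S\Vert\le z$. By \eqref{eq:expansion},
\[
\Vert\E Z-S\Vert\le\zeta,\qquad\text{where }\zeta=k(\beta_3/2+R^4/3).
\]
Expanding $D^2=\E[(I+Z)(I+Z)^\top]$ gives
\[
D^2-(I+S)^2=(\E Z-S)+(\E Z-S)^\top+\big(\E[ZZ^\top]-S^2\big),
\]
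which has norm at most $2\zeta+z^2$. For $X=D-I-S$, the left side equals $XD+(I+S)X$. Since $D\succeq I/2$ and $I+S\succeq I/2$, \eqref{eq:sylvester} gives $\Vert X\Vert\le2\zeta+z^2$. Therefore
\begin{equation}\label{eq:meanA}
\Vert\E A-D\Vert\le3\zeta+z^2\le k\big(\tfrac32\beta_3+\tfrac54R^4\big).
\end{equation}

\textit{Step 2 (expand the outer product).} Write $v=a+Hx+q$, with $a=v(0)$ and $|q|\le LR^s$. Since $R\le1$ and $s\le2$,
\begin{equation}\label{eq:osc}
|v-a|^2\le L^2(R+R^s)^2\le4L^2R^s.
\end{equation}
Thus $\Gamma=vv^\top$ splits as $\Gamma=aa^\top+\Gamma_1+\Gamma_*$, where
\[
\Gamma_1=(Hx)a^\top+a(Hx)^\top,\qquad\Gamma_*=qa^\top+aq^\top+(v-a)(v-a)^\top.
\]
Here $\Gamma_1$ is linear in $x$, $\Vert\Gamma_1\Vert\le2L^2|x|$, and $\Vert\Gamma_*\Vert\le6L^2R^s$.

\textit{Step 3 (congruence).} Let $T=\E[(A-D)\Gamma]$. Expanding $A$ and $D$ about the identity,
\begin{equation}\label{eq:split}
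K_0-DG_0D=T+T^\top+\big(\E[Z\Gamma Z^\top]-(D-I)G_0(D-I)\big).
\end{equation}
The last bracket is a difference of positive semidefinite matrices, and has norm at most $z^2L^2\le kL^2R^4/4$.

We bound $T$ according to the three parts of $\Gamma$. The constant part contributes at most $L^2\Vert\E A-D\Vert$. Since $\Vert A-D\Vert\le kR^2$, the part $\Gamma_*$ contributes at most $6kL^2R^{2+s}$. For the linear part, write
\[
\E[(A-D)\Gamma_1]=-\tfrac12\E[Q_x\Gamma_1]-(D-I)\,\E\Gamma_1+\E\big[(Z+\tfrac12Q_x)\Gamma_1\big].
\]
The matrix $Q_x\Gamma_1$ is a homogeneous cubic, and $\Vert Z+\frac12Q_x\Vert\le\frac56kR^3$ by \eqref{eq:expansion}. The three terms are therefore bounded by $kL^2\beta_3$, $kL^2R^2\beta_1$, and $\frac53kL^2R^4$. Adding these bounds and using \eqref{eq:meanA},
\[
\Vert T\Vert\le kL^2\big(\tfrac52\beta_3+R^2\beta_1+\tfrac{35}{12}R^4+6R^{2+s}\big)\le9kL^2(R^{2+s}+\beta).
\]
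Substitution in \eqref{eq:split} proves \eqref{eq:main}. Part (i) follows from $\Vert D^{-1}\Vert\le2$ and the Weyl and Davis--Kahan bounds.

\textit{Step 4 (eigenvalues).} By \eqref{eq:main} and the theorems of Ostrowski and Weyl,
\begin{equation}\label{eq:ostrowski}
(1-z)^2\lambda_i-\delta\le\lambda_i(K_0)\le\lambda_i+\delta.
\end{equation}
Hence $|\lambda_i(K_0)-\lambda_i|\le2z\lambda_i+\delta$, which is the first bound of (ii). For unit $w\perp a$, \eqref{eq:osc} gives $w^\top G_0w\le4L^2R^s$. The min--max principle yields $\lambda_2\le4L^2R^s$, and so
\begin{equation}\label{eq:trailing}
z\lambda_i\le\delta/10\qquad(i\ge2).
\end{equation}
This proves the first bound of (iii).

\textit{Step 5 (eigenspaces).} We may assume $\eta\ge14\delta$, since otherwise both remaining claims are trivial. Let the columns of $U$ be $r$ leading orthonormal eigenvectors of $K_0$, and those of $W$ the $n-r$ trailing orthonormal eigenvectors of $G_0$. Write $K_0U=U\widehat\Lambda$ and $G_0W=W\Lambda$. Put $\Delta=K_0-DG_0D$ and $X=W^\top D^{-1}U$. Multiplying $K_0U=U\widehat\Lambda$ on the left by $W^\top D^{-1}$ gives
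\[
X\widehat\Lambda-\Lambda X=\Lambda W^\top(D-D^{-1})U+W^\top D^{-1}\Delta U.
\]
By \eqref{eq:D} and \eqref{eq:trailing}, the right side has norm at most $3z\lambda_{r+1}+2\delta\le\frac{23}{10}\delta$. By \eqref{eq:ostrowski} and \eqref{eq:trailing},
\[
\lambda_r(K_0)-\lambda_{r+1}\ge(1-z)^2\eta-2z\lambda_{r+1}-\delta\ge\frac\eta4-\frac65\delta\ge\frac{23}{140}\eta.
\]
Now \eqref{eq:sylvester} gives $\Vert X\Vert\le14\delta/\eta$. Consequently
\[
\dist_r(K_0,G_0)=\Vert W^\top U\Vert\le\Vert X\Vert+\Vert D^{-1}-I\Vert\le14\delta/\eta+2z,
\]
which completes (ii). If $r\ge2$ then $\eta\le\lambda_2$, so \eqref{eq:trailing} gives $2z\le\delta/(5\eta)$. This completes (iii).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Constants in $\Oh(\cdot)$ may depend on $n$ and the embedding, but not on $R$. With $\sym X=(X+X^\top)/2$, define the bilinear forms
\[
G(\varphi,\psi)=\sym\E[v_\varphi v_\psi^\top],\qquad K(\varphi,\psi)=\sym\E[Av_\varphi v_\psi^\top A^\top].
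\]
Then $G_0(\varphi+\psi)-G_0(\varphi-\psi)=4G(\varphi,\psi)$, and likewise for $K_0$. Taylor's theorem applied to \eqref{eq:ode} gives $A=I-\frac12Q_x+\Oh(R^3)$, and \eqref{eq:J} gives $J=I+\Oh(R^2)$.

\textit{Step 1 (equal extrinsic matrices).} For a unit vector $a$, chosen below, and a symmetric matrix $S$, let
\[
f_0=a^\top x+\tfrac12|x|^2,\qquad h_1=(a^\top x)(|x|^2-R^2),\qquad h_S=\tfrac12x^\top Sx.
\]
The gradient $\nabla h_1=(|x|^2-R^2)a+2(a^\top x)x$ is even and has norm at most $2R^2$. Its mean is zero, because $h_1$ vanishes on the boundary of the ball. Since $Av_{f_0}=a+x+\Oh(R^2)$ and $Av_{h_1}=\nabla h_1+\Oh(R^4)$, we obtain $K(f_0,h_1)=\Oh(R^4)$.

Similarly $Av_{h_S}=Sx+\Oh(R^3\Vert S\Vert)$, and therefore
\[
K(f_0,h_S)=\frac{R^2}{n+2}\,S+\Oh(R^3\Vert S\Vert).
\]
For small $R$ this linear map on symmetric matrices is invertible, with inverse of norm $\Oh(R^{-2})$. Hence there is $S=\Oh(R^2)$ for which $h=h_1+h_S$ satisfies $K(f_0,h)=0$ exactly. Set
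\[
f_\pm=f_0\pm R^{s-2}h.
\]
Then $K_0(f_+)=K_0(f_-)$, and for $s=2$ the coefficients of $f_\pm$ are bounded.

\textit{Step 2 (different intrinsic matrices).} We have $v_{f_0}v_h^\top=a\nabla h_1^\top+\Oh(R^3)$. Subtracting $K(f_0,h)=0$ from $G(f_0,h)$ gives
\[
G(f_0,h)=V+\Oh(R^5),\qquad V=\tfrac12\sym\E\big[Q_xa\nabla h_1^\top+a\nabla h_1^\top Q_x\big].
\]
Let $c_n=2/((n+2)(n+4))$. From $\E|x|^{j}=nR^j/(n+j)$ we get $\E[h_1x]=-c_nR^4a$. Integration by parts then gives
\[
\E[x_ix_j\,\partial_lh_1]=c_nR^4(a_i\delta_{jl}+a_j\delta_{il}).
\]
Consequently $\tr V=\E\langle\II(x,a),\II(x,\nabla h_1)\rangle=t_aR^4$, where
\[
t_a=c_n\Big(\sum_i|\II(e_i,a)|^2+\Big\langle\II(a,a),\sum_i\II(e_i,e_i)\Big\rangle\Big).
\]
The same moment identity gives
\[
a^\top Va=\tfrac12\E\big[|\II(x,a)|^2\,\partial_ah_1\big]+\tfrac12t_aR^4=\big(c_n|\II(a,a)|^2+\tfrac12t_a\big)R^4.
\]
The average of $t_a$ over $a=e_1,\dots,e_n$ is $\tau>0$, so we can choose $a$ with $t_a\ge\tau$. The difference $G_0(f_+)-G_0(f_-)=4R^{s-2}G(f_0,h)$ then has trace at least $(4\tau-\Oh(R))R^{2+s}$ and norm at least $(2\tau-\Oh(R))R^{2+s}$.

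\textit{Step 3 (regularity).} We have $|\nabla f_\pm|\le3+o(1)$ as $R\to0$. With $H=I\pm R^{s-2}S$,
\[
|\nabla f_\pm(x)-\nabla f_\pm(0)-Hx|\le3R^{s-2}|x|^2\le3|x|^s.
\]
By Appendix~\ref{app:sphere}, $|v_{f_\pm}-\nabla f_\pm|\le(\frac32+o(1))|x|^2$. If $s>0$ then $\Vert H\Vert=1+o(1)$, and Def.~\ref{def:reg} holds with $L=5$. If $s=0$ we take $H=I$ instead. This adds $|R^{-2}Sx|=\Oh(R)$ to the remainder, and $L=5$ still suffices.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sphere}]
Write $x=du$, with $u$ uniform on the unit sphere and independent of $d$. Put $\phi=1-\cos d\le R^2/2$. By \eqref{eq:sphereA}, $AA^\top=I-\sin^2d\;uu^\top$. Hence $M_0=\alpha I$, with $\alpha=1-\E[2\phi-\phi^2]/n\ge1/2$. Fix a unit vector $w$, and note that
\begin{equation}\label{eq:wAv}
w^\top Av=w^\top v-\phi\,(w^\top u)(u^\top v).
\end{equation}

\textit{Step 1 (bounded gradients).} Both $|w^\top Av|$ and $|w^\top v|$ are at most $L$. By \eqref{eq:wAv}, their squares differ by at most $2L^2\phi|w^\top u|$. Since $\E|w^\top u|\le n^{-1/2}$, part (i) follows.

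\textit{Step 2 (decomposition).} Let $\Gamma=vv^\top$. Squaring \eqref{eq:wAv} and averaging,
\begin{align*}
w^\top(K_0-\alpha G_0)w={}&-2\,\E\Big[\phi\Big((w^\top u)\,u^\top\Gamma w-\frac{w^\top G_0w}{n}\Big)\Big]\\
&+\Big(\E\big[\phi^2(w^\top u)^2(u^\top v)^2\big]-\frac{\E\phi^2}{n}\,w^\top G_0w\Big).
\end{align*}
The second line is a difference of two numbers in $[0,L^2R^4/(4n)]$.

\textit{Step 3 (divergence theorem).} Fix $d>0$ and let $y$ be uniform on the ball of radius $d$. The divergence theorem for the vector field $y\mapsto(y^\top\Gamma(y)w)\,w$ gives
\[
\E_u\big[(w^\top u)\,u^\top\Gamma(du)w\big]=\frac1n\,\E_y\big[w^\top\Gamma(y)w+y^\top\partial_w\Gamma(y)\,w\big].
\]
Second derivatives of $\Gamma$ in unit directions have norm at most $4L^2$, and $\E_yy=\E x=0$. Taylor expansion at the origin therefore gives
\[
\Vert\E_y\Gamma(y)-\Gamma(0)\Vert\le2L^2R^2,\qquad\Vert G_0-\Gamma(0)\Vert\le2L^2R^2,\qquad\big|\E_y[y^\top\partial_w\Gamma(y)w]\big|\le4L^2R^2.
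\]
The first line in Step 2 is thus at most $2\,\E\phi\cdot8L^2R^2/n\le8L^2R^4/n$ in absolute value. This proves the matrix bound in (ii). The gap of $\alpha G_0$ is at least $\eta/2$, so Davis--Kahan gives the eigenspace bound.

\textit{Step 4 (optimality).} On $S^n$ with $n\ge2$,
\[
\tau=\frac{2(n+1)}{(n+2)(n+4)}\ge\frac1{2n}.
\]
Take the responses of Thm.~\ref{thm:lower} with $s=2$. As $R\to0$, their coordinate derivatives of orders one, two, and three have norms at most $1+o(1)$, $1+o(1)$, and $6$. By \eqref{eq:J} with $\mathcal{R}_x=|x|^2I-xx^\top$, the smooth matrix $J$ and its first two derivatives have norms at most $1+o(1)$, $o(1)$, and $\frac23+o(1)$. The product rule shows that $v=J\nabla f_\pm$ satisfies the hypotheses of (ii) with $L=8$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:examples}]
Let $G(\cdot,\cdot)$ be the bilinear form used for Thm.~\ref{thm:lower}, and let $C(\cdot,\cdot)$ be the analogous form for $C_\iota$, with entries indexed by $0,\dots,n$.

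\textit{Step 1 (parity).} The reflection $x_j\mapsto-x_j$ is induced by the ambient reflection $\xi_j\mapsto-\xi_j$. Suppose it preserves $\mu$, and that $\varphi$ and $\psi$ are each even or odd in $x_j$. By a change of variables, an entry of $C(\varphi,\psi)$ or $G(\varphi,\psi)$ can be nonzero only if the number of its indices equal to $j$ has the parity of $\varphi\psi$ in $x_j$.

\textit{Step 2 (the base response).} The function $f_0=\xi_1/\xi_0$ is homogeneous of degree zero. Its Euclidean gradient $(-\xi_1/\xi_0^2,1/\xi_0,0,\dots,0)$ is therefore tangent to the sphere and equals $Fv_{f_0}$. Thus $Av_{f_0}=\sec d\;e_1$, and inverting \eqref{eq:sphereA} gives
\begin{equation}\label{eq:vf0}
(v_{f_0})_1=1+\Oh(R^2),\qquad(v_{f_0})_j=\sec d\,(\sec d-1)u_1u_j=\tfrac12x_1x_j+\Oh(R^4)\quad(j\ge2).
\end{equation}
Both measures in the proposition are invariant under the reflections in $x_2$ and $x_3$. If $h$ is odd in each of these variables, Step 1 leaves only the $(2,3)$ and $(3,2)$ entries of $C(f_0,h)$. These vanish too, since components $2$ and $3$ of $Fv_{f_0}$ are zero. Hence $C(f_0,h)=0$.

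\textit{Step 3 (part (i)).} Let $h=x_1x_2x_3$. All coordinate reflections preserve $\mu$. The product $x_2^2h$ is odd in three variables, so $C(x_2^2,h)=0$ and $G(x_2^2,h)=0$. With Step 2, this gives $C_\iota(f_+)=C_\iota(f_-)$. Step 1 also gives $G(f_0,x_2^2)=0$ and
\[
G_0(f_\pm)=\operatorname{diag}(g_1,\dots,g_n)\pm\omega\,(e_2e_3^\top+e_3e_2^\top),\qquad\omega=2G(f_0,h)_{23}.
\]
By \eqref{eq:J} and \eqref{eq:vf0},
\[
g_1=1+\Oh(R^2),\qquad g_2=\frac{b^2R^2}{n+2}+\Oh(R^4),\qquad g_j=\Oh(R^4)\quad(j\ge3),
\]
\[
\omega=\tfrac12\E[x_1^2(x_2^2+x_3^2)]+\Oh(R^6)=\frac{R^4}{(n+2)(n+4)}+\Oh(R^6),
\]
uniformly in $0\le b\le1$. The two matrices have the same spectrum. For $c'$ large and $R_0$ small we get $\eta\asymp b^2R^2$, and the dominant planes are spanned by $e_1$ and $\cos\theta\,e_2\pm\sin\theta\,e_3$, where $\tan2\theta=2\omega/(g_2-g_3)$ and $0<\theta<\pi/4$. Their distance is
\[
\sin2\theta=\frac{2\omega}{\sqrt{(g_2-g_3)^2+4\omega^2}}\asymp\frac{R^4}{\eta}.
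\]

\textit{Step 4 (part (ii)).} For $y$ uniform on the unit ball,
\[
\E y_1^4=3\,\E y_1^2y_2^2,\qquad\E y_1^4y_2^2=3\,\E y_1^2y_2^2y_3^2=\frac{3}{(n+2)(n+4)(n+6)}.
\]
The first identity and parity show that the given density has mean zero. Step 2 with $h=x_2x_3$ gives $C_\iota(f_+)=C_\iota(f_-)$. Finally, \eqref{eq:J}, \eqref{eq:vf0}, and the second identity give
\[
\big(G_0(f_+)-G_0(f_-)\big)_{23}=\E[x_1(x_2^2+x_3^2)]+\Oh(R^5)=\frac{2R^3}{(n+2)(n+4)(n+6)}+\Oh(R^5).\qedhere
\]
\end{proof}

\end{document}
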